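# SHORT PROOFS FOR BOUNDARY KERNEL DISTRIBUTION FUNCTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We give short proofs of the two main results of Tenreiro (2013) on the boundary kernel estimator of a distribution function with known compact support. The expansion of the mean integrated squared error is proved when the density is Lipschitz on the support and the $L_1$ norms of the boundary kernels are square integrable. Its variance term comes from the fact that every observation away from the boundary contributes exactly the same variance reduction. The Chung-Smirnov law is proved under the original Lipschitz and bandwidth conditions, for boundary kernels with bounded $L_1$ norms. We obtain the exact constant also for kernels that take negative values, for which the original argument gives only a larger upper bound.

**Key-Words:**

- *distribution function estimation; boundary kernels; MISE expansion; Chung-Smirnov property.*

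**AMS Subject Classification:**

- 62G05, 62G20.

## 1. INTRODUCTION

Let $X_1,X_2,\dots$ be independent random variables with a common absolutely continuous distribution function $F$, whose support is a known interval $[a,b]$. Let $F_n$ be the empirical distribution function of the first $n$ of them. For the classical kernel estimator of a smooth $F$, the Chung-Smirnov property is due to Winter [14], and the mean integrated squared error (MISE) was expanded by Swanepoel [11] and Jones [7]. A jump of the density at $a$ or $b$ increases the order of the bias of that estimator. Tenreiro [12, Theorems 3.2 and 4.1] recovers both results by using boundary kernels. The proofs in [12] are the only ones we know for this estimator; the extension in [13] refers back to them.

We prove both theorems from one property of the estimator: its value at $x$ is the integral of $F_n$ against a signed measure with mass one and mean $x$, carried by the points of $[a,b]$ near $x$. This representation is standard for the classical estimator (Chacón and Rodríguez-Casal [3]), and a centred version is reached in [12] through an integration by parts lemma. Reading it directly from the definition removes that lemma, the separate calculation of the expectation, and the division of the uniform bounds into three regions.

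The main simplification concerns the variance. In [12] the pointwise variance is rewritten with a second family of kernels $2\bar K_{x,h}K_{x,h}$, and increments of $F$ are then expanded or bounded against these kernels, region by region. We instead fix the observation and integrate over the evaluation point. The variance reduction due to that observation is always $O(h)$, where $h$ is the bandwidth, and it equals a fixed multiple of $h$ outside an event of probability $O(h)$. No further expansion is needed. The closest precedent is the exact variance formula that Oryshchenko [9, Theorem 1] obtains by Fubini's theorem for the estimator without boundary correction (see also Chacón, Monfort and Tenreiro [2]). Our treatment of the bias is essentially that of [12].

The Chung-Smirnov law requires one step that is absent from [12]. The inequality used there bounds the upper limit by the supremum of the $L_1$ norms of the kernels. This exceeds the stated constant $1$ when a boundary kernel is negative on a set of positive measure, as in [12, Example 2.1]. We obtain the constant $1$ by comparing the estimator with $F_n$. That idea is due to Fernholz [6], and it is suggested in [12, Remark 3.1] for the smaller bandwidths $h=o(n^{-1/2})$. A grid argument in the manner of Bahadur [1] is enough to carry it out. For an approach to the classical estimator through general empirical process theory, see Mason and Swanepoel [8].

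Section 2 defines the estimator and derives the representation. Sections 3 and 4 state the results, and Section 5 proves them. No result of [12] or [13] is used.

## 2. THE BOUNDARY KERNEL ESTIMATOR AS AN AVERAGE

Let $K$ be a bounded symmetric probability density with support $[-1,1]$. For $\alpha\in\,]0,1[$, let $K^L(\cdot;\alpha)$ and $K^R(\cdot;\alpha)$ be integrable functions that vanish outside $[-1,\alpha]$ and $[-\alpha,1]$, respectively. They are jointly measurable, may take negative values, and satisfy

$$\int K^\ell(u;\alpha)\,du=1,\qquad \int uK^\ell(u;\alpha)\,du=0,\qquad \ell=L,R.$$

For $0<h\le (b-a)/2$, put

$$K_{x,h}(u)=\begin{cases}K^L(u;(x-a)/h), & a<x<a+h,\\ K(u), & a+h\le x\le b-h,\\ K^R(u;(b-x)/h), & b-h<x<b.\end{cases}$$

A bar denotes integration from $-\infty$, as in $\bar K(u)=\int_{-\infty}^uK(v)\,dv$. The estimator of [12] equals $0$ for $x\le a$ and $1$ for $x\ge b$, and in between it is

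$$\tilde F_{nh}(x)=\frac1n\sum_{i=1}^nW(x,X_i),\qquad W(x,t)=\bar K_{x,h}\Big(\frac{x-t}{h}\Big).$$

For $x\in\,]a,b[$, let $\mu_x$ be the signed measure with density $y\mapsto h^{-1}K_{x,h}((x-y)/h)$, and let $M(x)=\int|K_{x,h}(u)|\,du$ be its total variation. The conditions on the kernels say that $\mu_x$ is carried by $J_x=[x-h,x+h]\cap[a,b]$ and that

$$\int d\mu_x(y)=1,\qquad \int(y-x)\,d\mu_x(y)=0. \tag{2.1}$$

By definition, $W(x,t)=\mu_x([t,b])$ for $t\in\,]a,b[$. Averaging over the sample, and then taking expectations, gives

$$\tilde F_{nh}(x)=\int F_n\,d\mu_x,\qquad \beta(x):=\mathrm E\tilde F_{nh}(x)-F(x)=\int\{F(y)-F(x)\}\,d\mu_x(y). \tag{2.2}$$

If $k\in\{1,2\}$ and $F^{(k-1)}$ is Lipschitz on $[a,b]$ with constant $\Lambda$, then

$$|\beta(x)|\le \Lambda h^kM(x). \tag{2.3}$$

Indeed, for $k=1$ the last integrand in (2.2) is bounded by $\Lambda h$ on $J_x$. For $k=2$, (2.1) allows us to subtract $F'(x)(y-x)$ from it, and what remains is bounded by $\Lambda h^2$. Derivatives at $a$ and $b$ are one-sided throughout.

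## 3. UNIFORM CONVERGENCE

Write $\|\cdot\|$ for the supremum norm. We use the same two classical facts about $F_n$ as [12]. The first is the inequality of Dvoretzky, Kiefer and Wolfowitz [5]: for a universal constant $c$ and all $\varepsilon>0$,

$$\mathrm P(\|F_n-F\|>\varepsilon)\le c\,e^{-2n\varepsilon^2}. \tag{3.1}$$

The second is the law of Chung [4] and Smirnov [10]: for continuous $F$,

$$\limsup_{n\to\infty}\,(2n/\log\log n)^{1/2}\|F_n-F\|=1\quad\text{almost surely.} \tag{3.2}$$

In this section $h=h_n$, and the condition on the kernels is

$$C:=\max_{\ell=L,R}\ \sup_{0<\alpha<1}\int|K^\ell(u;\alpha)|\,du<\infty. \tag{3.3}$$

It implies $1\le M(x)\le C$.

**Theorem 3.1.** *If (3.3) holds and $h\to0$, then $\|\tilde F_{nh}-F\|\to0$ almost completely.*

**Theorem 3.2.** *Assume (3.3). Suppose that, for $k=1$ or $k=2$, the function $F^{(k-1)}$ is Lipschitz on $[a,b]$ and $(n/\log\log n)^{1/2}h^k\to0$. Then, almost surely, $\|\tilde F_{nh}-F_n\|=O(n^{-1/2}+h^k)$ and*

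$$\limsup_{n\to\infty}\,(2n/\log\log n)^{1/2}\|\tilde F_{nh}-F\|=1.$$

**Remark 3.1.** Theorem 3.2 of [12] asserts that this upper limit is at most $1$. For nonnegative kernels $C=1$, and the assertion follows at once from (2.3), (3.2) and inequality (5.1) below. Lemma 5.1 is needed only to cover signed kernels and to obtain equality.

## 4. MISE EXPANSION

The MISE of $\tilde F_{nh}$ is the sum of

$$\tilde{\mathbf V}(F;h)=\int_a^b\operatorname{Var}\tilde F_{nh}(x)\,dx\qquad\text{and}\qquad\tilde{\mathbf B}(F;h)=\int_a^b\beta(x)^2\,dx.$$

Define the positive constant

$$\psi=\int\bar K(u)\{1-\bar K(u)\}\,du=\int 2u\bar K(u)K(u)\,du.$$

The second form, which is the one used in [12], follows by integrating by parts and using $\int uK(u)\,du=0$.

**Theorem 4.1.** *Assume that $F'$ is Lipschitz on $[a,b]$ and that*

$$A:=\sum_{\ell=L,R}\int_0^1\Big(\int|K^\ell(u;\alpha)|\,du\Big)^2d\alpha<\infty.$$

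*Then, as $h\to0$, uniformly in $n$,*

$$\tilde{\mathbf V}(F;h)=\frac1n\int F(x)\{1-F(x)\}\,dx-\frac hn\,\psi+O(n^{-1}h^2) \tag{4.1}$$

*and*

$$\tilde{\mathbf B}(F;h)=\frac{h^4}4\Big(\int u^2K(u)\,du\Big)^2\int_a^bF''(x)^2\,dx+o(h^4). \tag{4.2}$$

Here $F''$ exists almost everywhere because $F'$ is Lipschitz. The theorem contains Theorem 4.1 of [12], where $F$ is assumed twice continuously differentiable on $[a,b]$.

**Remark 4.1.** The same proofs cover the larger class of kernels in [13]. There the two moment conditions are replaced by

$$\alpha\{1-m_0(\alpha)\}+m_1(\alpha)=0,\qquad m_j(\alpha)=\int u^jK^L(u;\alpha)\,du,$$

with $K^R(u;\alpha)=K^L(-u;\alpha)$ and $\bar K^R(u;\alpha)=1-\int_u^\infty K^R(v;\alpha)\,dv$. For $x$ at distance $\alpha h$ from an endpoint, add to $\mu_x$ an atom of mass $1-m_0(\alpha)$ at that endpoint. The new measure has mass one, it satisfies $W(x,t)=\mu_x([t,b])$ for $t\in\,]a,b[$, and the displayed condition says exactly that its mean is $x$. Its total variation is at most $1+2\int|K^L(u;\alpha)|\,du$. Hence Theorems 3.1, 3.2 and 4.1 hold for this class under the same remaining assumptions, with larger constants in place of $C$ and $A$ in the proofs.

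## 5. PROOFS

**Proof of Theorem 3.1:** By (2.2),

$$\|\tilde F_{nh}-F\|\le C\|F_n-F\|+\|\beta\|, \tag{5.1}$$

and $\|\beta\|\le C\sup_{|x-y|\le h}|F(y)-F(x)|\to0$. Thus (3.1) shows that $\sum_n\mathrm P(\|\tilde F_{nh}-F\|>\varepsilon)<\infty$ for every $\varepsilon>0$. $\square$

For Theorem 3.2 we need a crude bound on the increments of $D_n=F_n-F$.

**Lemma 5.1.** *Almost surely, for all large $n$, we have $|D_n(y)-D_n(x)|\le3n^{-1/2}$ for all $x,y\in[a,b]$ with $|F(y)-F(x)|\le n^{-1/5}$.*

**Proof:** Cut $]a,b]$ into $n$ intervals of probability $1/n$, called cells. Call a union of consecutive cells a block if its probability $p$ is at most $3n^{-1/5}$. Let $N$ count those of $X_1,\dots,X_n$ that fall in a given block, and put $\lambda=n^{-2/5}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathrm Ee^{\pm\lambda(N-np)}\le e^{np\lambda^2}\le e^3$. Markov's inequality gives

$$\mathrm P(|N/n-p|>n^{-1/2})\le2\exp(3-n^{1/10}).$$

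There are at most $n^2$ nonempty blocks. By the Borel-Cantelli lemma, almost surely all of them satisfy $|N/n-p|\le n^{-1/2}$ once $n$ is large. An interval $]x,y]$ of probability at most $n^{-1/5}$ lies between two blocks that differ by at most two cells, the smaller one possibly empty. Its empirical mass therefore differs from its probability by at most $n^{-1/2}+2/n$. $\square$

**Proof of Theorem 3.2:** For either value of $k$, $F$ is Lipschitz and $h=o(n^{-1/5})$. So, for large $n$, Lemma 5.1 applies to every $x\in\,]a,b[$ and $y\in J_x$. By (2.2),

$$\tilde F_{nh}(x)-F_n(x)=\int\{D_n(y)-D_n(x)\}\,d\mu_x(y)+\beta(x).$$

Outside $]a,b[$ the two estimators agree almost surely. Hence, by (2.3), almost surely for large $n$,

$$\|\tilde F_{nh}-F_n\|\le C(3n^{-1/2}+\Lambda h^k)=o\big((\log\log n/n)^{1/2}\big).$$

Now apply (3.2). $\square$

**Proof of Theorem 4.1:** Let $S=\,]a,a+h[\,\cup\,]b-h,b[$. Then $M=1$ outside $S$, and $\int_SM^2=Ah$.

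*Bias.* By (2.3) with $k=2$, we have $\int_S\beta^2\le\Lambda^2Ah^5$, while $|\beta|/h^2\le\Lambda$ outside $S$. Fix $x\in\,]a,b[$ at which $F''(x)$ exists. For small $h$ it lies outside $S$, so Taylor's formula with Peano's remainder gives

$$\frac{\beta(x)}{h^2}=\int\frac{F(x-hu)-F(x)}{h^2}\,K(u)\,du\longrightarrow\frac{F''(x)}2\int u^2K(u)\,du.$$

Bounded convergence, applied to $h^{-4}\beta(x)^2I(x\notin S)$, yields (4.2).

*Variance.* Any bounded random variable $Y$ satisfies $\operatorname{Var}Y=\mathrm EY\,(1-\mathrm EY)-\mathrm E\{Y(1-Y)\}$. Take $Y=W(x,X_1)$, whose mean is $F(x)+\beta(x)$, and integrate over $x$:

$$n\tilde{\mathbf V}(F;h)=\int_a^b(F+\beta)(1-F-\beta)-\mathrm EG(X_1),\qquad G(t)=\int_a^bW(x,t)\{1-W(x,t)\}\,dx. \tag{5.2}$$

The first integral differs from $\int F(1-F)$ by at most $\int_a^b(|\beta|+\beta^2)$. This is $O(h^2)$ by (4.2) and the Cauchy-Schwarz inequality.

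The factors $W(x,t)$ and $1-W(x,t)$ are the $\mu_x$-masses of $[t,b]$ and $[a,t[$. Both are at most $M(x)$ in absolute value, and one of them vanishes if $|x-t|>h$. This justifies the use of Fubini's theorem in (5.2) and shows that

$$|G(t)|\le 2h+\int_SM^2=(2+A)h\qquad\text{for all }t\in\,]a,b[.$$

If $t\in[a+2h,b-2h]$, every $x$ with $|x-t|\le h$ uses the kernel $K$, so

$$G(t)=\int_{t-h}^{t+h}\bar K\Big(\frac{x-t}h\Big)\Big\{1-\bar K\Big(\frac{x-t}h\Big)\Big\}\,dx=h\psi.$$

The variable $X_1$ falls outside $[a+2h,b-2h]$ with probability at most $4h\|F'\|$. Therefore $\mathrm EG(X_1)=h\psi+O(h^2)$, and (4.1) follows. $\square$
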